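# On the gain of local search over the average cost for the quadratic assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gain of a solution of the Quadratic Assignment Problem is the amount by which its cost lies below the average cost. We ask what fraction of the optimal gain can be reached in polynomial time on symmetric instances of size $n$. The answer depends on the spread $\kappa$ of either one of the two matrices, the other being arbitrary. Deepest 3-exchange local search, from a start chosen by randomized semidefinite rounding, obtains in expectation the optimal gain divided by $O((\kappa n)^{2/3}\log^2 n)$. Unless NP = RP, the exponent is optimal throughout the range from bounded spread to spread $\sqrt n$. We also obtain the ratio $O(\log n)$ for rectilinear distances on a rectangular grid, and $O(n^{2/3}\log^3 n)$ for unweighted regular flow graphs.

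*Keywords:* Local search; Quadratic assignment problem; Advantage over the average; Inapproximability

## 1. Introduction

The minimum cost of the Quadratic Assignment Problem (QAP) cannot be approximated within any constant factor unless P = NP [13]. Guarantees for local search have therefore been stated in terms of the average cost $C_{\rm AV}$ of all solutions. Extending results of Grover [7], Angel and Zissimopoulos [1] proved that 2-exchange local minima cost at most $(n/2)C_{\rm AV}$ for nonnegative data, and at most $C_{\rm AV}$ if one matrix has constant row sums. They proposed to rank the particular cases of the QAP by the quality that local search can guarantee.

A solution of cost at most $C_{\rm AV}$ can always be found in polynomial time [8]. To separate the cases, one must ask how far below the average it is possible to go. We say that a randomized algorithm has *ratio* $\rho$ if its output $\pi$ satisfies
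$$\mathbb E\,C(\pi)\le C_{\rm AV}-\frac1\rho\,(C_{\rm AV}-C_{\min}).$$
This is the measure of Håstad and Venkatesh [10]. The ratio $O(\log n)$ is known for quadratic forms in $\pm1$ variables [5] and for the maximum acyclic subgraph [4].

For the QAP, the best published ratio we know is of order $n^2$. It is due to Barvinok and Stephen [2], whose bound has this order even with constant row sums. The $O(\sqrt n)$-approximation for the maximum QAP [11] concerns the total value of a nonnegative instance, and gives no ratio in the present sense.

We determine the best possible exponent in terms of one parameter $\kappa$, the ratio of the largest to the mean absolute entry of a matrix after its row effects are removed. For symmetric instances with $\kappa=O(n^\gamma)$, $0\le\gamma\le1/2$, this exponent is $2(1+\gamma)/3$, assuming NP $\ne$ RP. In particular, the threshold for bounded spread is $n^{2/3}$.

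The proof borrows four ideas:

- averaging over a neighborhood, from [1,7];
- random families of disjoint transpositions, used by Bollobás and Scott [3] to bound discrepancies;
- the rounding theorem of [5];
- the relation between one-sided semidefinite bounds and eigenvalues, developed for graphs by Räty, Sudakov and Tomon [12].

The main new tool is a matrix decomposition (Lemma 7) which controls the two signs separately. This is needed because the worst solution may be much farther from the average than the best one.

Section 2 contains the algorithm and the matching hardness result. Section 3 treats layout problems, the traveling salesman problem and regular flow graphs.

## 2. The Quadratic Assignment Problem

Let $F$ and $D$ be symmetric $n\times n$ integer matrices with zero diagonal and entries of either sign. The cost of a permutation is $C(\pi)=\sum_{i<j}f_{ij}d_{\pi(i)\pi(j)}$. If $s(M)$ is the sum of the entries of $M$, then $C_{\rm AV}=s(F)s(D)/(2n(n-1))$ [1]. We put
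$$g(\pi)=C_{\rm AV}-C(\pi),\qquad g^*=\max_\pi g(\pi).$$
Instances of bounded size are solved by enumeration, so we assume $n$ large.

Let $M$ be symmetric with zero diagonal and row sums $r_i$. Its *reduced matrix* $\widehat M$ has zero diagonal and entries
$$\widehat M_{ij}=M_{ij}-\frac{r_i+r_j}{n-2}+\frac{s(M)}{(n-1)(n-2)}\qquad(i\ne j).\tag{1}$$
Its row sums are zero. Write $|M|_\infty$ for the largest absolute entry and $\mu(M)$ for the mean absolute off-diagonal entry. The *spread* of $M$ is
$$\kappa(M)=|\widehat M|_\infty/\mu(\widehat M),$$
with $\kappa(M)=1$ if $\widehat M=0$. For example, a regular graph of density $0<p\le1/2$ has spread $1/(2p)$, and grid distances have bounded spread (Section 3.1).

The 3-exchange neighbors of a permutation are those which differ from it on at most three facilities. Our main results are the following.

**Theorem 1.** *Let $\kappa=\min(\kappa(F),\kappa(D))$. For the symmetric QAP, a starting permutation can be chosen in randomized polynomial time so that polynomially many iterations of deepest 3-exchange local search give ratio $O((\kappa n)^{2/3}\log^2n)$.*

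**Theorem 2.** *There is a constant $c_0$ with the following property. Fix a rational $\gamma\in[0,1/2]$ and $\eta>0$. Unless NP = RP, no randomized polynomial algorithm has ratio $n^{2(1+\gamma)/3-\eta}$ on the symmetric instances with $\kappa(F)\le c_0n^\gamma$. This holds even if $F$ is nonnegative with constant row sums and $D$ is the adjacency matrix of a clique together with isolated vertices. For deterministic algorithms it suffices to assume P $\ne$ NP.*

We write $\langle M,M'\rangle=\sum_{i,j}M_{ij}M'_{ij}$, and $J$ for the all-ones matrix. The spectral norm is $\|\cdot\|$, and its dual, the trace norm, is $\|\cdot\|_*$. Norms of vectors and rows are Euclidean unless stated otherwise. For symmetric $M$, semidefinite duality gives
$$S(M):=\max\{\langle M,X\rangle:X\succeq0,\ X_{ii}\le1\}=\min\Big\{\sum_iw_i:w\ge0,\ \operatorname{diag}(w)\succeq M\Big\}.\tag{2}$$

Put $A=\widehat F$, $B=-\widehat D$ and $q(Z)=\frac12\langle A,ZBZ^T\rangle$. The matrix of a permutation $\pi$ has its ones at the positions $(i,\pi(i))$.

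**Lemma 1.** *There is a linear form $\varphi$ with $\varphi(J)=0$ such that $g(\pi)=\varphi(X)+q(X)$ for every permutation $\pi$ with matrix $X$. If $F$ has constant row sums, then $g(\pi)=q(X)$. Moreover, $q(Z+tJ)=q(Z)$ for all $Z$ and $t$.*

**Proof.** Write $f_{ij}=A_{ij}+\alpha_i+\alpha_j$ for $i\neq j$, and let $D_a$ be the $a$th row sum of $D$. As $A$ has zero diagonal and zero row sums,
$$C(\pi)=-q(X)+\sum_i\alpha_iD_{\pi(i)}.$$
Constants are linear in $X$, since $s(X)=n$. Both $g$ and $q$ have mean zero over the permutations, so $\varphi(J/n)=0$. With constant row sums, $\alpha$ is constant, and hence so is $g-q$. The last assertion follows from $AJ=BJ=0$. □

The starting point is chosen as follows. Order the facilities as $i_1,i_1',i_2,i_2',\dots$ and the locations as $a_1,a_1',a_2,a_2',\dots$, uniformly and independently. Let $m=\lfloor n/2\rfloor$. For $z\in\{\pm1\}^m$, the permutation $\pi_z$ sends $(i_e,i'_e)$ to $(a_e,a'_e)$ if $z_e=1$, and to $(a'_e,a_e)$ otherwise. If $n$ is odd, the last facility goes to the last location.

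Let $x_e=\mathbf e_{i_e}-\mathbf e_{i'_e}$ and $y_e=\mathbf e_{a_e}-\mathbf e_{a'_e}$. For a matrix $K$ indexed by facilities put $\widetilde K_{ef}=x_e^TKx_f$. For a matrix $L$ indexed by locations put $\widetilde L_{ef}=y_e^TLy_f$. Define
$$Q_{ef}=\widetilde A_{ef}\widetilde B_{ef}\quad(e\ne f),\qquad Q_{ee}=0,\qquad\Gamma=\mathbb E\,S(Q).$$

We use the theorem of Charikar and Wirth [5]: for a symmetric $m\times m$ matrix $Q$ with zero diagonal, one can find in randomized polynomial time a vector $z\in\{\pm1\}^m$ with $\mathbb E\,z^TQz=\Omega(S(Q)/\log m)$. The search starts from the better of $\pi_z$ and $\pi_{-z}$.

**Lemma 2.** *The expected gain of the starting point is $\Omega(\Gamma/\log n)$.*

**Proof.** The matrix of $\pi_z$ is $X_0+\frac12\sum_ez_ex_ey_e^T$, where $X_0$ does not depend on $z$. By Lemma 1,
$$\tfrac12\big(g(\pi_z)+g(\pi_{-z})\big)=\bar g+\tfrac18z^TQz,$$
where $\bar g$ is the mean gain over the $2^m$ sign vectors. For each fixed $z$, the permutation $\pi_z$ is uniform. Hence $\mathbb E\,\bar g=0$. □

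To bound $\Gamma$ from below we need an identity. Fix $i\ne j$. Since $A$ is reduced, summing over distinct $i',j'\notin\{i,j\}$ gives
$$\sum(A_{ij}-A_{ij'}-A_{i'j}+A_{i'j'})=\big((n-2)(n-3)+2(n-3)+2\big)A_{ij}=(n-1)(n-2)A_{ij}.$$
Thus, for symmetric $K$ and $e\ne f$,
$$\mathbb E\,\widetilde A_{ef}\widetilde K_{ef}=\frac{4\langle A,K\rangle}{n(n-3)}.$$
The same holds for $B$ and a symmetric $L$. The two orderings are independent, so
$$\mathbb E\sum_{e\ne f}Q_{ef}\widetilde K_{ef}\widetilde L_{ef}=\beta\langle A,K\rangle\langle B,L\rangle,\qquad\beta=\frac{16m(m-1)}{n^2(n-3)^2}\ge\frac4{n^2}.\tag{3}$$

For $0<p\le1$, let $\mathcal L_p$ be the set of symmetric matrices with spectral norm at most $1$, row norms at most $\sqrt p$ and absolute entries at most $p$. Put
$$\|B\|_{(p)}=\max_{L\in\mathcal L_p}\langle B,L\rangle.$$
Then $\|B\|_{(1)}=\|B\|_*$. Values $p<1$ are needed only in Section 3.3.

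**Lemma 3.** *Let $L\in\mathcal L_p$ attain $\|B\|_{(p)}$, let $K$ be symmetric with $\langle A,K\rangle\ge0$, and let $t>0$. Let $M$ have zero diagonal and $M_{ef}=\widetilde K_{ef}\widetilde L_{ef}$ for $e\ne f$. With $\theta=\mathbb E\,\widetilde A_{12}\widetilde K_{13}\widetilde K_{23}$, we have*
$$\mathbb E\langle Q,(I+tM)^2\rangle\ge\Big(\frac{8t}{n^2}\langle A,K\rangle-32t^2|\theta|\Big)\|B\|_{(p)}.$$
*Moreover, the rows of $\widetilde L$ have squared norm at most $8p$.*

**Proof.** Let $T$ be the matrix with rows $y_e^T$. Then $\|T\|^2=2$ and $\widetilde L=TLT^T$. Hence $\|\widetilde L\|\le2$, and the rows of $\widetilde L$ have norm at most $\sqrt{8p}$.

We have $\langle Q,I\rangle=0$, and (3) gives the term linear in $t$. Let the superscript $\circ$ denote deletion of the diagonal. By independence,
$$\mathbb E\langle Q,M^2\rangle=\theta\,\mathbb E\langle B,L'\rangle,\qquad L'=T^T\big((\widetilde L^\circ)^2\big)^\circ T.$$
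Since $\|\widetilde L^\circ\|\le4$, the matrix $(\widetilde L^\circ)^2$ is positive semidefinite with norm at most $16$. Its row norms are at most $4\sqrt{8p}$ and its absolute entries at most $8p$. These three bounds survive deletion of its diagonal. Therefore $L'\in32\mathcal L_p$, and $|\langle B,L'\rangle|\le32\|B\|_{(p)}$. □

**Lemma 4.** *We have*
$$\Gamma\ge\max\left\{\frac{S(A)S(B)}{4n^2},\ \frac{S(-A)S(-B)}{4n^2},\ \frac{\mu(A)\|B\|_*}{1024}\right\}.$$

**Proof.** Let $K$ and $L$ attain $S(A)$ and $S(B)$. The entrywise product of $\widetilde K$ and $\widetilde L$ is positive semidefinite, with diagonal at most $16$. So (3) gives the first bound. The second is proved in the same way.

For the third, apply Lemma 3 with $p=1$, $K_{ij}=\operatorname{sign}A_{ij}$ and $t=1/1024$. Here $8\langle A,K\rangle/n^2\ge4\mu(A)$ and $|\theta|\le64\mu(A)$. Hence
$$\mathbb E\langle Q,(I+tM)^2\rangle\ge2t\,\mu(A)\|B\|_*.$$
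The matrix $(I+tM)^2$ is positive semidefinite, with diagonal at most $1+128t^2\le2$. □

We turn to the search itself. Let $\omega\ge0$ be the maximum of $q(Z)$ over all differences $Z$ of two doubly stochastic matrices. It measures how far the gain is from being concave.

**Lemma 5.** *Every 3-exchange local minimum has gain at least*
$$l=g^*/3-2\omega-4|A|_\infty\|B\|_*.$$
*If the entries of $F$ and $D$ have absolute value at most $W$, deepest local search reaches gain at least $l-g^*/12$ from any start within $O(n\log(nW))$ iterations.*

**Proof.** Let $\sigma$ be the current permutation and $\pi^*$ an optimal one, with matrices $X$ and $X^*$. For facilities $i$ and $k$, put $j=\sigma^{-1}(\pi^*(i))$ and
$$Z_{ik}=\mathbf e_i(\mathbf e_{\sigma(j)}-\mathbf e_{\sigma(i)})^T+\mathbf e_j(\mathbf e_{\sigma(k)}-\mathbf e_{\sigma(j)})^T+\mathbf e_k(\mathbf e_{\sigma(i)}-\mathbf e_{\sigma(k)})^T.$$
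Adding $Z_{ik}$ to $X$ performs a 3-cycle when $i,j,k$ are distinct. Otherwise it performs a swap or does nothing. Since $i\mapsto j$ is a bijection,
$$\frac1n\sum_{i,k}Z_{ik}=3(Y-X),\qquad Y=\frac13X^*+\frac2{3n}J.$$
Expanding the quadratic function $G=\varphi+q$ at $X$ gives
$$\frac1n\sum_{i,k}\big(G(X+Z_{ik})-G(X)\big)=3\big(G(Y)-G(X)-q(Y-X)\big)+\frac1n\sum_{i,k}q(Z_{ik}).\tag{4}$$

We have $q(Y-X)\le\omega$. By Lemma 1,
$$G(Y)=g^*/3-\tfrac29q(X^*-J/n)\ge g^*/3-\omega.$$
The matrix $Z_{ik}^TAZ_{ik}$ is supported on the locations $\sigma(i),\sigma(j),\sigma(k)$, and its absolute entries are at most $4|A|_\infty$. Thus
$$|q(Z_{ik})|\le4|A|_\infty\big(|B_{\sigma(i)\sigma(j)}|+|B_{\sigma(j)\sigma(k)}|+|B_{\sigma(k)\sigma(i)}|\big).$$
After applying $\frac1n\sum_{i,k}$, each of the three terms becomes $\sum_{a,b}U_{ab}|B_{ab}|$ for a doubly stochastic $U$. This is at most $\|B\|_*$, because every signing of $U$ has spectral norm at most $1$.

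The right-hand side of (4) is therefore at least $3(l-g(\sigma))$. So, if $g(\sigma)<l$, some neighbor improves the gain by at least $(3/n)(l-g(\sigma))$. This proves the first assertion, and shows that each iteration multiplies a positive gap $l-g$ by at most $1-3/n$.

The initial gap is at most $n^2W^2$. If $g^*=0$, all permutations are optimal. Otherwise $g^*\ge1/n^2$, since $n(n-1)g^*$ is an integer. The bound on the number of iterations follows. □

Lemmas 2, 4 and 5 reduce the analysis to a question about one matrix.

**Lemma 6.** *Suppose that $A\neq0$ and $A=P-N+E$, with $P,N\succeq0$. Then the algorithm has ratio $O(\rho\log n)$ for every $D$, where*
$$\rho=\kappa(F)+\frac{\|E\|}{\mu(A)}+\frac{n^2\max_iP_{ii}}{S(A)}+\frac{n^2\max_iN_{ii}}{S(-A)}.$$
*The same holds with the roles of $F$ and $D$ exchanged.*

**Proof.** Let $Z$ be a difference of two doubly stochastic matrices. Its spectral norm and the $\ell_1$ norms of its columns are at most $2$. So $Z^TPZ$ is positive semidefinite with diagonal at most $4\max P_{ii}$, and similarly for $N$. Hence
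$$2q(Z)=\langle Z^TAZ,B\rangle\le4S(B)\max_iP_{ii}+4S(-B)\max_iN_{ii}+4\|E\|\,\|B\|_*.$$
By Lemma 4, $2\omega+4|A|_\infty\|B\|_*\le c\rho\Gamma$ for an absolute constant $c$.

If $c\rho\Gamma\le g^*/8$, Lemma 5 gives a final gain of at least $g^*/8$. Otherwise, by Lemma 2, the starting point already has expected gain $\Omega(g^*/(\rho\log n))$, and the search only improves it.

Exchanging $F$ and $D$ amounts to inverting the permutations. This preserves both the choice of the starting point and the neighborhood. □

**Lemma 7.** *Let $A$ be symmetric with $|A|_\infty\le1$, and let $\lambda\ge1$. Then $A=P-N+E$ with $P,N\succeq0$ and*
$$P_{ii}=O\Big(\frac{S(A)\log n}{\lambda^2}\Big),\qquad N_{ii}=O\Big(\frac{S(-A)\log n}{\lambda^2}\Big),\qquad\|E\|=O(\lambda\log n).$$
*If the rows of $A$ have squared norm at most $r$, then in addition $P-N$ has row norms $O(\sqrt r\log n)$ and entries $O((r/\lambda)\log n)$.*

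**Proof.** Put $S_\pm=S(\pm A)$. Changing the sign of $A$ if necessary, assume $S_-\le S_+$. By (2), there are vectors $0\le u\le v$ with
$$0\preceq Y:=A+\operatorname{diag}(u)\preceq\operatorname{diag}(v),\qquad\sum_iu_i=S_-,\qquad\sum_iv_i\le2S_+.$$
Let $I_0=\{i:u_i\le\lambda\}$. Since $u_i\le n^2$, the other indices fall into $O(\log n)$ levels
$$H=\{i:\nu<u_i\le2\nu\},\qquad\nu=\lambda,2\lambda,4\lambda,\dots$$

Submatrices will be padded with zeros to size $n\times n$. Let $A_0$ be the block of $A$ on $I_0$, and let $R_H$ consist of the rows of $A$ in $H$. Let $\Theta$ be diagonal, equal to $1$ on $I_0$ and to $1/2$ elsewhere. Then
$$A=A_0+\sum_H(R_H\Theta+\Theta R_H^T).$$
It suffices to decompose each summand with the stated bounds, without the logarithms.

*The block $A_0$.* Let $Y_0$ be the block of $Y$ on $I_0$. Let $\Pi$ be its spectral projector for the eigenvalues above $2\lambda$, and put $P_0=Y_0\Pi$. Then $\|A_0-P_0\|\le2\lambda$ and $2\lambda\Pi\preceq P_0\preceq Y_0$.

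Fix $i\in I_0$, and put $a=A_0\mathbf e_i$ and $\tau=(P_0)_{ii}$. The entries of $a$ lie in $[-1,1]$, so $a^TY_0a\le2S_+$. Therefore
$$\tau=a^T\Pi\mathbf e_i+u_i\Pi_{ii}\le\sqrt{\frac{2S_+}{2\lambda}}\sqrt{\frac{\tau}{2\lambda}}+\frac\tau2,$$
which gives $\tau\le2S_+/\lambda^2$. Similarly,
$$\|P_0\mathbf e_i\|\le\sqrt r+\lambda\|\Pi\mathbf e_i\|\le\sqrt r+\tfrac12\|P_0\mathbf e_i\|.$$
Hence $\|P_0\mathbf e_i\|\le2\sqrt r$ and $\|\Pi\mathbf e_i\|\le\sqrt r/\lambda$. The absolute entries of $P_0=P_0\Pi$ are thus at most $2r/\lambda$.

*A level $H$.* Write $R=R_H$, and let $V=\{j:v_j>\lambda^2/\nu\}$. Then
$$H\subseteq V,\qquad|H|\le S_-/\nu,\qquad|V|\le2S_+\nu/\lambda^2.$$
Split $R=R'+R''$ into its columns in $V$ and its other columns. Now let $\Pi$ be the spectral projector of $R'R'^T$ for the eigenvalues above $\lambda^2$. It is supported on $H$, and
$$\Pi_{ii}\le\min(|V|,r)/\lambda^2.$$

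Let $x$ be supported on $H$ and $y$ outside $V$. Then $x^TR''y=x^TYy$, while
$$y^TYy\le(\lambda^2/\nu)\|y\|^2,\qquad x^TYx\le\|R'^Tx\|\,\|x\|+2\nu\|x\|^2.$$
The Cauchy–Schwarz inequality for $Y$, together with $\nu\ge\lambda$, gives
$$\|R^Tx\|^2\le\|R'^Tx\|^2+\lambda\|R'^Tx\|\,\|x\|+2\lambda^2\|x\|^2.\tag{5}$$
If $\Pi x=0$, then $\|R'^Tx\|\le\lambda\|x\|$. So (5) implies $\|(I-\Pi)R\|\le2\lambda$.

Put $c=\lambda/\sqrt\nu$, so that $c^2\le\lambda$. Let $U=c\Pi$ and $W=\Theta R^T/c$. The squared row norms of $U$ are at most $|V|/\nu\le2S_+/\lambda^2$. Those of $W$ are at most $|H|/c^2\le S_-/\lambda^2$. Take
$$P_H=(U+W)(U+W)^T,\qquad N_H=WW^T.$$
Their diagonals are at most $6S_+/\lambda^2$ and $S_-/\lambda^2$ respectively, and
$$P_H-N_H=\Pi R\Theta+\Theta R^T\Pi+c^2\Pi.$$
The remainder is $(I-\Pi)R\Theta+\Theta R^T(I-\Pi)-c^2\Pi$, which has norm at most $5\lambda$.

Finally, apply (5) to $x=\Pi\mathbf e_i$. Here $\|R'^Tx\|\le\sqrt r$ and $\|x\|\le\sqrt r/\lambda$, so the rows of $\Pi R$ have norm at most $2\sqrt r$. Its columns have norm at most $\sqrt r$, and its absolute entries are at most $r/\lambda$. Thus $P_H-N_H$ has row norms at most $4\sqrt r$ and absolute entries at most $3r/\lambda$. □

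**Proof of Theorem 1.** By symmetry, assume $\kappa=\kappa(F)$. If $A=0$, Lemma 5 gives ratio $4$. Otherwise, scale $A$ in the analysis so that $|A|_\infty=1$ and $\mu(A)=1/\kappa$.

Apply Lemma 7 with $\lambda=(n^2/\kappa)^{1/3}$, which is at least $1$ because $\kappa\le n^2$. In Lemma 6 we obtain
$$\rho=O\big((\kappa\lambda+n^2/\lambda^2)\log n\big)=O\big((\kappa n)^{2/3}\log n\big).\qquad\square$$

**Remark 1.** The gain never exceeds $g^*$. An algorithm of ratio $\rho$ therefore reaches gain $g^*/(2\rho)$ with probability at least $1/(2\rho)$. Repetition turns our guarantees into guarantees with high probability.

**Proof of Theorem 2.** Fix a small $\varepsilon>0$. For a graph on a set $V$ of $a$ vertices, put $h=\lfloor a^\varepsilon\rfloor$ and $u=\lceil a^{1-\varepsilon}\rceil$. By Håstad [9] and Zuckerman [14], it is NP-hard to distinguish graphs with independence number at least $u$ from graphs with independence number at most $h$.

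Let $n$ be the least even integer with $n\ge a^{3/(2-\gamma)}$. Put $k=\lceil n^\gamma\rceil$ and $b=a^2/n$. Then
$$b=\Omega(1),\qquad b\le\sqrt a,\qquad a/k=\Theta(b^2).$$
Regard $V$ as a subset of $\{1,\dots,n\}$. Let $M_{ij}$ be $2h-1$ on the edges, $-1$ on the other pairs of distinct vertices of $V$, and $0$ elsewhere.

For a set $T$, write $M(T)=\sum_{i,j\in T}M_{ij}$ and $t=|T\cap V|$. If the independence number is at most $h$, Turán's theorem gives at least $(t^2/h-t)/2$ edges in $T\cap V$. In that case
$$M(T)\ge t^2-2ht.\tag{6}$$

Choose $z\in\{\pm1\}^n$ with sum zero and equal to $1$ on $V$. Let $F$ have zero diagonal and
$$f_{ij}=\widehat M_{ij}+\frac hk\Big(z_iz_j+\frac1{n-1}\Big)\qquad(i\ne j).$$
Then $F=\widehat F$ and $|F|_\infty=O(h)$. On pairs outside $V$, the entries take two values which differ by $2h/k$, each on a constant fraction of all pairs. Hence $\mu(F)=\Omega(h/k)$ and $\kappa(F)=O(k)$, with absolute constants. Scaling $F$ and adding a constant off the diagonal makes it nonnegative and integral. This changes neither its spread nor the ratios of gains, so we work with $F$ as defined.

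Let $D$ be a clique on $2u$ locations. A solution selects a set $T$ of $2u$ facilities, and its gain is $-F(T)/2$. The row sums of $M$ are $O(ha)$ on $V$ and zero elsewhere. So (1) gives
$$F(T)=M(T)+\frac hk\Big(\sum_{i\in T}z_i\Big)^2+O(hbt+hb^2).$$

If the independence number is at most $h$, then by (6)
$$F(T)\ge t^2-O(hbt+hb^2)\ge-O(h^2b^2).$$
Thus $g^*=O(h^2b^2)$.

If there is an independent set of size $u$, complete it with $u$ indices where $z_i=-1$. Then $F(T)=-u(u-1)+O(hbu+hb^2)$. Since $hb=o(u)$, we get $g^*=\Omega(u^2)$.

The two cases differ by a factor
$$\Omega\big(a^{-4\varepsilon}n^2/a^2\big)=\Omega\big(n^{2(1+\gamma)/3-4\varepsilon}\big).$$
For $4\varepsilon<\eta$, an algorithm with the stated ratio would distinguish them. By Remark 1, a randomized one would do so with one-sided error. □

**Remark 2.** These instances ask for a prescribed number of vertices inducing the least weight. They are edge-weighted instances of the generalized maximum independent set problem introduced in [1].

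## 3. Applications

We now place some particular cases of the QAP on the scale of ratios. In each of them one matrix is restricted, and the other is any symmetric matrix with zero diagonal.

### 3.1. Rectilinear layout and the Graph Bipartitioning Problem

**Proposition 1.** *Fix $d$ and $c>0$. Let $D$ be the matrix of rectilinear distances between $n$ points of $\mathbb Z^d$, not necessarily distinct, whose mean distance is at least $c$ times their diameter. Then the algorithm of Theorem 1 has ratio $O(\log n)$.*

**Proof.** Let $\delta$ be the diameter, which we may assume positive. Take a vector $x$ with sum zero. Let $x(j,t)$ be the sum of its entries over the points whose $j$th coordinate is at most $t$. Then
$$-x^TDx=2\sum_{j=1}^d\int x(j,t)^2\,dt.\tag{7}$$
With $Z=I-J/n$, the matrix $N=-ZDZ$ is therefore positive semidefinite. Its diagonal is $O(\delta)$. By (1), $\widehat D=-N+E$, where $E=Z\Lambda Z$ for a diagonal matrix $\Lambda$ with entries $O(\delta)$.

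Choose a coordinate $j$ along which the mean distance is at least $c\delta/d$, and sort the points along it. Let $x$ be $1$ on the first $\lfloor n/2\rfloor$ points, $-1$ on the last $\lfloor n/2\rfloor$, and $0$ on a remaining middle point. If $k(t)$ points have this coordinate at most $t$, then
$$x(j,t)=\min(k(t),n-k(t))\ge k(t)(n-k(t))/n.$$
Hence $\int x(j,t)\,dt\ge c\delta(n-1)/(2d)$. The integrand is supported on an interval of length at most $\delta$. By Cauchy–Schwarz and (7),
$$S(-\widehat D)\ge-x^T\widehat Dx=\Omega(n^2\delta).$$
It follows that $\mu(\widehat D)=\Omega(\delta)$ and $\kappa(D)=O(1)$. Lemma 6 now applies with $P=0$ and $\rho=O(1)$. □

The hypothesis holds with $c=1/3$ for all the points of a rectangular grid, which includes linear arrangement. Two points, each repeated $n/2$ times, give the Graph Bipartitioning Problem, where the result is close to that of [5].

### 3.2. The Traveling Salesman Problem and sparse regular graphs

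In the rest of this section, $F$ is the adjacency matrix of a $\Delta$-regular graph and $p=\Delta/(n-1)$. Thus $A=F-p(J-I)$, and $g=q$ on permutations. For small degrees, a matching provides a good starting point.

**Proposition 2.** *If $1\le\Delta\le(n-1)/4$, the ratio $16\Delta$ is achievable in randomized polynomial time.*

**Proof.** A maximal matching of $F$ has at least $n/4$ edges. Extend it to $m=\lfloor n/2\rfloor$ disjoint pairs. The mean $\alpha$ of $A$ on these pairs is at least $1/2-p\ge1/4$. Compute $m$ disjoint pairs of locations with maximum total $B$-weight $w$. Map pairs to pairs uniformly at random, with random orientations.

Over the $2m(m-1)$ pairs of indices joining two different pairs, the entries of $A$ sum to $-m\alpha$ and those of $B$ sum to $-w$. An unpaired index contributes zero in expectation. So the expected gain is
$$\alpha w\Big(1+\frac1{2(m-1)}\Big).$$

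It remains to show that $w\ge g^*/(4\Delta)$. Let $F^*$ be the image of $F$ under an optimal permutation. The edge weights
$$x=\frac{F^*}{2\Delta}+\frac{J-I}{2(n-1)}$$
have $B$-weight $g^*/(2\Delta)$. By Edmonds [6], nonnegative edge weights are a convex combination of perfect matchings if every degree equals $1$ and every odd set has a cut of weight at least $1$.

For even $n$ this holds, since an odd set of size $3\le k\le n-3$ has cut weight at least $k(n-k)/(2(n-1))\ge1$.

For odd $n$, multiply $x$ by $(n-1)/n$ and join a new vertex to all others with weight $1/n$. An odd set of $3\le k\le n-2$ old vertices has cut weight at least $k(n-k+2)/(2n)\ge1$. In both cases $w\ge g^*/(4\Delta)$. □

Taking a cycle for $F$ gives a constant ratio for the symmetric Traveling Salesman Problem with arbitrary weights.

### 3.3. Regular flow graphs of any degree

The spread of a regular graph may be of order $n$. Nevertheless, the exponent $2/3$ can be kept for all degrees.

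**Proposition 3.** *For unweighted regular flow graphs, the ratio $O(n^{2/3}\log^3n)$ is achievable in randomized polynomial time. For each fixed $\eta>0$, the ratio $n^{1/2-\eta}$ is not achievable unless NP = RP.*

**Proof.** Complementing $F$ and negating $D$ preserves all gains, so assume $p\le1/2$. The case $\Delta=0$ is trivial. By Proposition 2 we may also assume $\Delta\ge n^{1/3}$.

We first prove that
$$\Gamma=\Omega(\|B\|_{(p)}/\log n).\tag{8}$$
Apply Lemma 3 with $K=A$. We have $8\langle A,A\rangle/n^2\ge2p$.

If the six indices defining $\theta$ were independent, the expectation would be $8\operatorname{tr}(A^3)/n^3$. This is $O(p^2)$, since $\|A\|\le2\Delta$ and $\langle A,A\rangle\le n\Delta$. Each coincidence of two indices has probability $1/n$. Given such a coincidence, the product has mean absolute value at most $64\mu(A)=O(p)$. Hence $|\theta|=O(p^2+p/n)=O(p^2)$.

Take $t=c/p$ for a small constant $c>0$, and put $X=(I+tM)^2$. Lemma 3 gives $\mathbb E\langle Q,X\rangle\ge c\|B\|_{(p)}$.

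We must control $\xi=\max_eX_{ee}$. Fix the ordering of the locations and an index $e$. The numbers $w_f=\widetilde L_{ef}^2/(16p^2)$, $f\ne e$, lie in $[0,1]$ and sum to at most $1/(2p)$. Also, $\widetilde A_{ef}^2$ is at most twice the number of edges between the pairs $e$ and $f$.

So $X_{ee}-1$ is at most $32c^2$ times the total of four sums of the form $\sum_fw_fI_f$. Here $I_f$ indicates that a specified member of pair $f$ is adjacent to a specified member of pair $e$. Any $k$ of the indicators in one sum all equal $1$ with probability at most $p^k$. Therefore
$$\mathbb E\exp\Big(\sum_fw_fI_f\Big)\le\prod_f(1+2pw_f)\le\exp(1).$$
A union bound gives $\mathbb E\max(\xi-c'\log n,0)\le n^{-4}$ for a suitable constant $c'$.

We always have $\langle Q,X\rangle\le\xi S(Q)$. Since $\|B\|_{(p)}\ge p|B|_\infty$, we also have $S(Q)\le4n^2|B|_\infty\le4n^3\|B\|_{(p)}$. Consequently
$$c\|B\|_{(p)}\le c'\Gamma\log n+\frac4n\|B\|_{(p)},$$
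which proves (8).

Now apply Lemma 7 with $\lambda=n^{2/3}$ and $r=\Delta$. We have $\sqrt\Delta\le\lambda\sqrt p$ and $1+\Delta/\lambda\le2\lambda p$. So $E=A-(P-N)$ belongs to $O(\lambda\log n)\,\mathcal L_p$. This set is invariant under relabeling. With $X^*$ an optimal permutation matrix, Lemma 4 and (8) give
$$2g^*=\langle X^{*T}AX^*,B\rangle=O\Big(\frac{n^2\log n}{\lambda^2}+\lambda\log^2n\Big)\Gamma.$$
Lemma 2 yields the stated ratio.

For the hardness, take $a,h,u$ and $M$ as in the proof of Theorem 2, but with $n=a^2$. Let $F$ consist of $a$ disjoint cliques of size $a$, and let $D=M$. Then $|C_{\rm AV}|=O(ha)$.

If the independence number is at most $h$, summing (6) over the cliques gives $C(\pi)\ge-ha$. Thus $g^*=O(ha)$.

If there is an independent set of size $u$, put it in one clique and put the other vertices of $V$ in distinct other cliques. The cost is $-u(u-1)/2$, so $g^*=\Omega(u^2)$. The two cases differ by a factor $\Omega(a^{1-3\varepsilon})$, and $a=\sqrt n$. □

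## 4. Conclusions

Measured by the gain over the average cost, the symmetric QAP has a hierarchy of the kind proposed in [1]. The ratio is constant for regular flow graphs of bounded degree, and at most logarithmic for grid layouts. Its exponent then rises from $2/3$ to $1$ as the spread grows from a constant to $\sqrt n$. In this last range, local search from a suitable start attains the best exponent available to any polynomial algorithm, unless NP = RP.

Some cases are not settled. We do not claim that Theorem 1 is optimal for spread above $\sqrt n$, and we have not treated asymmetric matrices. For unweighted regular flow graphs, we have only located the optimal exponent between $1/2$ and $2/3$.
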